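# The Cost of Direction in Change Point Detection for Directed Random Dot Product Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a directed random dot product graph (RDPG), each node has an outgoing and an incoming latent position. We study how to detect changes in the incoming positions while ignoring changes in the outgoing ones, a problem left open by Marenco et al. Consider $N$ nodes, latent dimension $d$ and edge means at most $\rho$. Let $n$ be the smaller of the numbers of graphs seen before and after the change. Assume that $2\le d\le N/\log^3N$, $n\ge\max\{3,1/\rho\}$, $\rho N\ge\log N$, and that self loops are observed. At a fixed error probability, we prove that the smallest detectable squared Frobenius size of an incoming change has order
$$\frac{\rho N}{n}\cdot\frac{d}{\log^2 d}.$$
Detecting a change regardless of its direction needs only $\rho N/n$. The lower bound holds for unweighted graphs, with or without self loops. For equal sample sizes and large $d$, it persists when exactly one side is promised to have moved. The matching test uses the spectrum of a complex combination of three batch averages, and it applies to edge weights in $[0,1]$ with unknown distributions.

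**Index Terms.** Online change-point detection, directed graphs, random dot product graphs, minimax lower bounds, rank testing.

## I. Introduction

Online change-point detection (CPD) for networks asks whether the law of a stream of graphs has changed. In a directed network one may care about only one side of the interactions. An operator might want an alarm when receivers change their behavior, but not when senders do.

Marenco, Bermolen, Fiori, Larroca and Mateos [1] monitor weighted and directed RDPGs through the Frobenius norm of accumulated residuals. Their statistic reacts to both kinds of change. They point out that outgoing and incoming positions can be rescaled against each other, and they leave the monitoring of a single direction for future work [1, Sec. IV-A]. This paper determines how well any such extension can perform.

### A. Relation to prior work on CPD and spectral testing

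Testing whether two graph populations have the same mean is well understood. Ghoshdastidar et al. [2] give minimax Frobenius rates, and Yu et al. [3] bound the delay of the online problem. In the notation of the abstract, the scale of these problems is $\rho N/n$. Embedding both populations and comparing the results solves the single-direction problem at the larger scale $d\rho N/n$. We know of no published result that closes this gap. Tests for the positions of individual nodes, including their outgoing and incoming parts, are given in [4]. They rely on consistent embeddings.

Our problem amounts to testing the rank of a noisy matrix. The closest work is by Thépaut and Verzelen [5], who estimate Schatten norms and singular values under homoscedastic noise using polynomial approximation and moment matching. Carpentier and Verzelen [6] solve the vector analogue, testing sparsity, with a Fourier statistic.

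We borrow several ideas. The lower bounds use priors with matching moments and an atom at zero, as in support-size estimation [7]. Imaginary noise was used by Stefanski [8] to debias analytic functions of a Gaussian mean. Entrywise replacement for spectral statistics follows Chatterjee [9].

### B. Paper outline and contributions

Section II defines the size of an incoming change in a way that does not depend on the factorization. Under the assumptions in the abstract, we then prove three results.

1. A test detects incoming changes at scale $(\rho N/n)\,d/\log^2d$, which is below the worst-case error of the embeddings (Section III). If at most $w$ latent dimensions are weak, then $d$ can be replaced by $w+2$.
2. No test improves on this by more than a constant factor, for any $w$ and however long the training set is (Section IV-A).
3. For equal sample sizes and large $d$, a purely outgoing change can be indistinguishable from a purely incoming one although its squared size is of order $d$ times the threshold for noticing it (Section IV-B).

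Section V lists what remains open. The lower bounds are proved in the Appendix.

## II. Preliminaries and Problem Statement

Throughout, $c$ and $C$ are positive absolute constants that may change between lines, and $N$ exceeds an absolute constant. We write $\|\cdot\|$ for the operator norm and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values.

### A. Directed random dot product graphs

A directed RDPG of dimension $d$ has mean adjacency matrix $P=X^l(X^r)^\top$. The rows of $X^l,X^r\in\mathbb R^{N\times d}$ are the outgoing and incoming positions.

We observe $m$ training graphs with mean $P$, followed by $k$ graphs with mean $Q$. Both means have rank at most $d$ and entries in $[0,\rho]$, where $d$ and $\rho\le1$ are known. All edge weights are independent and lie in $[0,1]$, and the graphs within each phase are identically distributed. Unlike [1], we observe the diagonal. Section III-D discusses loop-free graphs.

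Set
$$n=\min\{m,k\},\qquad \nu^2=\rho N/n .$$
The quantity $\nu$ is the noise level, in operator norm, of an average of $n$ graphs. We always assume
$$n\ge3,\qquad n\rho\ge1,\qquad \rho N\ge\log N. \tag{1}$$

### B. The direction of a change

Let $S=\begin{bmatrix}P\\Q\end{bmatrix}\in\mathbb R^{2N\times N}$. The two phases admit common incoming positions exactly when $\operatorname{rank}S\le d$. We therefore measure the incoming change by
$$\kappa_{\rm in}^2=\min_{X^l,Y^l,X^r\in\mathbb R^{N\times d}}\Big\{\|P-X^l(X^r)^\top\|_F^2+\|Q-Y^l(X^r)^\top\|_F^2\Big\}=\sum_{i>d}\sigma_i^2(S).$$
The last equality is the Eckart–Young theorem. The outgoing change $\kappa_{\rm out}$ is defined in the same way from $(P^\top,Q^\top)$. Both are at most $\|P-Q\|_F$.

**Example 1.** Exchange two outgoing coordinates, so that a summand $u_1v_1^\top+\eta u_2v_2^\top$ of $P$ becomes $u_2v_1^\top+\eta u_1v_2^\top$. If $\eta\ne0$, the same matrix results from keeping $(u_1,u_2)$ and replacing $(v_1,v_2)$ by $(\eta v_2,v_1/\eta)$. Either side can then explain the change. If $\eta=0$, the column space moves and the row space does not. The direction thus depends on whether a weak coordinate is present.

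### C. Problem statement

We test
$$H_0:\ \kappa_{\rm in}=0\qquad\text{against}\qquad H_1:\ \kappa_{\rm in}\ge\kappa .$$
The null hypothesis allows arbitrarily large outgoing changes.

For an integer $0\le w\le d$, we say that $(P,Q)$ has *at most $w$ weak dimensions* if
$$\sigma_i^2(S)\ge\nu^2\log(ed)\qquad\text{for all } i\le d-w. \tag{2}$$
This holds whenever $P$ alone satisfies the same inequalities, and it is vacuous for $w=d$. Our rates are expressed through
$$\psi(w)=\frac{w+2}{\log^2(w+2)}\ge1 .$$

**Remark 1 (Two benchmarks).** Take two independent estimates of $P-Q$, each a difference of batch averages. Their inner product has mean $\|P-Q\|_F^2$ and variance at most $C(\nu^4+\rho\|P-Q\|_F^2/n)$. Hence any change with $\|P-Q\|_F^2\ge C\nu^2$ can be noticed, whatever $d$ is; cf. [2]. On the other hand, rank-$d$ spectral truncation estimates $P$ and $Q$ with squared error $O(d\nu^2)$. A plug-in estimate of $\kappa_{\rm in}$ therefore succeeds when $\kappa^2\ge Cd\nu^2$.

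## III. Single-Direction Change-Point Detection

### A. General algorithmic framework

Write $\Theta=S/\nu$ and $s_i=\sigma_i(\Theta)$. For a bandwidth $L\ge1$, define
$$h(x)=e^{-x^2}\Big(\frac{\sin Lx}{Lx}\Big)^2,\qquad f=1-h,\qquad T=\sum_{i=1}^Nf(s_i).$$
Since $f(0)=0$ and $f\le1$ on the real line, $T$ is a smooth lower bound on the rank of $S$. In particular, $T\le d$ under $H_0$.

Substituting empirical singular values can bias $T$ by an amount of order $N$, which depends on the unknown edge variances. We remove this bias with complex weights. Let $z_1,z_2,z_3$ be the roots of $z^3-z^2+z/2-1/6$. Newton's identities give
$$\sum_jz_j=1,\qquad \sum_jz_j^2=\sum_jz_j^3=0. \tag{3}$$

From each phase take three disjoint batches of $b=\lfloor n/3\rfloor$ graphs. Let $\bar S_j$ stack the averages of the $j$-th batches of the two phases, and set
$$M=\frac1\nu\sum_{j=1}^3z_j\bar S_j,\qquad \hat T=\operatorname{Re}\sum_{i=1}^Nf\Big(\sqrt{\lambda_i(M^\top M)}\Big). \tag{4}$$
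The transpose involves no conjugation, so the eigenvalues $\lambda_i$ are complex. Since $f$ is even and entire, the choice of square root is immaterial.

> **Algorithm 1: Test for an incoming change**
>
> **Require:** the two samples, $d$, $\rho$, a bandwidth $L$, and thresholds $\beta_1,\beta_2$.
> 1. Accumulate $\bar S_1,\bar S_2,\bar S_3$.
> 2. Compute $\hat T$ from (4).
> 3. Reject $H_0$ if $\sigma_{d+1}(\bar S_1)>\beta_1\nu$ or $\hat T>d+\beta_2$.

**Remark 2 (Computational complexity).** The test stores $O(N^2)$ numbers. It needs one singular value computation and one eigenvalue computation.

### B. Statistical analysis of the monitoring statistic

Although $\hat T$ has $N$ terms, its error does not grow with $N$ or with the size of the signal.

**Proposition 1.** *Assume (1). There is an absolute constant $C_1\ge1$ such that, for mean matrices of any rank and all $1\le L\le\log N$,*
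$$\mathbb E|\hat T-T|\le C_1e^{C_1L}.$$

*Proof.* For $B\in\mathbb C^{2N\times N}$ and $t\in\mathbb R$, let
$$\mathcal D(B)=\begin{bmatrix}0&B\\B^\top&0\end{bmatrix},\qquad F_t(B)=\operatorname{tr}e^{\mathrm it\mathcal D(B)}=N+2\operatorname{tr}\cos\big(t\sqrt{B^\top B}\big).$$
Write $\Phi$ for any bound of the form $C\exp(C|t|+Ct^2/(\rho N))$. We first show that
$$\mathbb E|F_t(M)-F_t(\Theta)|\le\Phi. \tag{5}$$

*Noise.* The matrices $Z_j=(\bar S_j-S)/\nu$ are i.i.d., and $M=\Theta+\Xi$ with $\Xi=\sum_jz_jZ_j$. The entries $\xi_e$ of $\Xi$ are independent. By (3),
$$\mathbb E\xi_e=\mathbb E\xi_e^2=\mathbb E\xi_e^3=0. \tag{6}$$
Each centered weight has modulus at most $1$ and variance at most $\rho$. Since $b\ge n/5$ and $n\rho\ge1$, Rosenthal's inequality bounds the eighth absolute moment of every entry of $Z_j$ and $\Xi$ by $C/N^4$.

For a set $I$ of entries, a subscript $I$ means that all other entries are set to zero. Latała's theorem [10] states that a real matrix $X$ with independent centered entries satisfies
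$$\mathbb E\|X\|\le C\Big[\max_i\Big(\sum_j\mathbb EX_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EX_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EX_{ij}^4\Big)^{1/4}\Big].$$
Hence, for an absolute constant $C_0\ge1$ and every $I$,
$$\mathbb E\|(Z_j)_I\|\le C_0. \tag{7}$$

A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $x$ with probability at most $e^{-x^2/2}$ [11, Thm. 6.10]. The norm in (7) is convex in the weights, with Lipschitz constant $1/(\nu\sqrt b)\le\sqrt{5/(\rho N)}$. It follows that $\mathbb Ee^{8|t|\|\Xi_I\|}\le\Phi$ for every $I$.

For $e\notin I$, put $K_{I,e}=\exp\big(|t|(2+\|\Xi_I\|+|\xi_e|)\big)\ge1$. Cauchy–Schwarz gives
$$\mathbb E\big[|\xi_e|^2K_{I,e}^2\big]\le\Phi/N,\qquad \mathbb E\big[|\xi_e|^4K_{I,e}^2\big]\le\Phi/N^2. \tag{8}$$

*Derivatives.* Let $G(H)=F_t(\Theta+H)$, an entire function of the entries of $H$. Since $\mathcal D(\Theta)$ is Hermitian, the Lie product formula gives
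$$\|e^{\mathrm it\mathcal D(\Theta+H)}\|\le e^{|t|\|H\|}.$$
The gradient of $G$ is $2\mathrm it$ times the upper right block of this exponential. Therefore
$$|\partial_eG(H)|\le2|t|e^{|t|\|H\|},\qquad \sum_e|\partial_eG(H)|^2\le4t^2Ne^{2|t|\|H\|}. \tag{9}$$
Cauchy's estimate for $\partial_eG$, on a unit circle in the entry $e$, yields
$$|\partial_e^rG(H)|\le Ce^{|t|(2+\|H\|)},\qquad 1\le r\le4. \tag{10}$$

*Bias.* Insert the $2N^2$ entries of $\Xi$ one at a time. When $e$ is added to the current set $I$, expand $G$ to third order in $\xi_e$. The terms of orders one to three have mean zero, by (6) and independence. By (10), the remainder is at most $C|\xi_e|^4K_{I,e}$. Summing and using (8) gives $|\mathbb EG(\Xi)-G(0)|\le\Phi$.

*Variance.* Let $\Xi_{-e}$ be $\Xi$ with the entry $e$ set to zero, and let $K_e$ be the corresponding $K_{I,e}$. By (10),
$$|G(\Xi)-G(\Xi_{-e})|\le|\xi_e||\partial_eG(\Xi_{-e})|+C|\xi_e|^2K_e,$$
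$$|\partial_eG(\Xi_{-e})|\le|\partial_eG(\Xi)|+C|\xi_e|K_e.$$
Since $\xi_e$ is independent of $\Xi_{-e}$ and $\mathbb E|\xi_e|^2\le C/N$, these inequalities and (8) imply
$$\mathbb E|G(\Xi)-G(\Xi_{-e})|^2\le\frac CN\,\mathbb E|\partial_eG(\Xi)|^2+\frac{\Phi}{N^2}.$$
By the Efron–Stein inequality [11, Thm. 3.1], the sum of the left sides bounds the variance of $G(\Xi)$. By (9), this sum is at most $\Phi$. This proves (5).

*Averaging over $t$.* Let $\Omega=\omega_1+\omega_2+\sqrt2g$, where $\omega_1,\omega_2$ are uniform on $[-L,L]$, $g$ is standard Gaussian, and the three are independent. Then $h(x)=\mathbb E\cos(\Omega x)$ for all complex $x$, so
$$|\hat T-T|\le\tfrac12\,\mathbb E_\Omega|F_\Omega(M)-F_\Omega(\Theta)|.$$
Now apply (5). We have $|\Omega|\le2L+\sqrt2|g|$ and $L\le\log N\le\rho N$. For large $N$, the average of $\Phi$ over $t=\Omega$ is therefore at most $Ce^{CL}$. ∎

### C. Change detectability analysis

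Given $\alpha\in(0,1/4]$ and $w$, choose
$$L=\max\Big\{1,\frac{\log(w+2)}{2C_1}\Big\},\qquad \beta_1=\frac{2C_0}\alpha,\qquad \beta_2=\frac{2C_1e^{C_1L}}\alpha. \tag{11}$$

**Theorem 1.** *Assume (1) and $0\le w\le d<N$. With the parameters (11), Algorithm 1 rejects with probability at most $\alpha$ whenever $\kappa_{\rm in}=0$. It rejects with probability at least $1-\alpha$ whenever (2) holds and*
$$\kappa_{\rm in}^2\ge C_\alpha\,\frac{\rho N}{n}\,\psi(w),$$
*where $C_\alpha$ depends only on $\alpha$.*

*Proof.* By (7), Proposition 1 and Markov's inequality, with probability at least $1-\alpha$ we have both $\|Z_1\|\le\beta_1$ and $|\hat T-T|\le\beta_2$. We work on this event.

Under $H_0$ we have $s_{d+1}=0$ and $T\le d$, so the test accepts.

Now let $\tau=\sum_{i>d}s_i^2\ge C_\alpha\psi(w)$. If $s_{d+1}>2\beta_1$, the first rejection condition holds by Weyl's inequality. Otherwise, put $y=\max\{s_{d+1}^2,L^{-2}\}\le4\beta_1^2$. For real $x$,
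$$h(x)\le\min\{1,(Lx)^{-2},e^{-x^2}\},\qquad f(x)\ge\tfrac14\min\{1,L^2x^2\}.$$
These bounds have three consequences:

- For $i\le d-w$, condition (2) gives $h(s_i)\le1/d$.
- For $d-w<i\le d$, we have $h(s_i)\le1/(L^2y)$.
- For $i>d$, we have $f(s_i)\ge s_i^2/(4y)$.

Therefore
$$T-d=\sum_{i>d}f(s_i)-\sum_{i\le d}h(s_i)\ge\frac{\tau/4-w/L^2}{y}-1.$$
By (11), $w/L^2\le C\psi(w)$ and $\beta_2\le C\sqrt{w+2}/\alpha\le C\psi(w)/\alpha$. For $C_\alpha$ large enough, $T-d>2\beta_2$, and the test rejects. ∎

### D. Further implementation details

**Online operation.** Take $w=d$ and $k\le m$ satisfying (1). Run Algorithm 1 on consecutive windows of $k$ graphs, and raise an alarm when two successive windows reject. If the stream has at most one change, at most one window straddles it. When there is no change, or the change has $\kappa_{\rm in}=0$, the alarm probability at the end of each window is thus at most $\alpha$. If instead $\kappa_{\rm in}\ge\kappa$ and
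$$k\ge C_\alpha\,\rho N\psi(d)/\kappa^2, \tag{12}$$
then an alarm occurs within $3k$ graphs of the change with probability at least $1-2\alpha$.

**Loop-free graphs.** Setting the diagonals to zero perturbs $\Theta$ by a matrix $D$ with $\|D\|_F^2\le2n\rho$ and $\|D\|^2\le2n\rho/N$. Suppose that $w=d$ and
$$n\rho\le\psi(d)/\log^2(d+2). \tag{13}$$
Since $f(x)\le2L^2x^2$, under $H_0$ the perturbed matrix has $s_{d+1}\le2$ and $T\le d+4\psi(d)$. Under $H_1$, $\sqrt\tau$ decreases by at most $\sqrt{2\psi(d)}$. The power argument above used no rank assumption. Hence, under (13), Theorem 1 with $w=d$ also holds for loop-free graphs, after increasing $\beta_1$ by $2$ and $\beta_2$ by $4\psi(d)$.

## IV. Lower Bounds

Both results in this section concern unweighted graphs. They remain valid when self loops are hidden, since this only removes data.

### A. Monitoring a single direction

**Theorem 2.** *Assume (1), $2\le d\le N/\log^3N$ and $0\le w\le d$. Suppose that*
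$$\kappa^2\le c\,\frac{\rho N}{n}\,\psi(w).$$
*Then, for every test of $H_0$ against $H_1$, the two worst-case error probabilities over pairs satisfying (2) sum to at least $3/4$. This holds even if the test is given the mean matrix of the longer phase.*

Theorems 1 and 2 determine the minimax resolution up to a constant factor. For $w=0$, singling out a direction costs only a constant relative to Remark 1. For $w=d$, it costs a factor of order $d/\log^2d$.

Theorem 2 applies in particular to a change at the first monitoring step. Within its range of parameters, the delay (12) is therefore optimal in order, even with unlimited training. If instead the training size $m$ satisfies (1) and is below $c\rho N\psi(d)/\kappa^2$, no monitoring horizon suffices.

### B. Attributing a change to one side

One might hope that the difficulty disappears if exactly one side is known to have moved, or if the nonzero singular values are comparable. The next result shows that it does not.

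**Theorem 3.** *Assume (1), $m=k$ and $C\le d\le N/\log^3N$. Let $R\ge1$ be an integer and set*
$$\mathcal E=\frac{\rho N}n\,d^{\,1-1/(R+1)}.$$
*There is a family $\mathcal F$ of pairs $(P,Q)$, of rank at most $d$ and with entries in $[0,\rho]$, whose members have the following properties.*

1. *$P$ and $Q$ have the same row space, so $\kappa_{\rm in}=0$.*
2. *A constant fraction of the change leaves the column space:*
$$c\,\mathcal E\le\min_W\|Q-PW\|_F^2\le\|Q-P\|_F^2\le C\mathcal E,\qquad \kappa_{\rm out}^2\ge c\,\mathcal E/R^2.$$
3. *Apart from the largest one of each matrix, the nonzero singular values of $P$ and $Q$ are within a factor $32R$ of each other.*

*For every test between $(P,Q)\in\mathcal F$ and $(P^\top,Q^\top)\in\mathcal F$, the two worst-case error probabilities sum to at least $3/4$.*

**Example 2.** For $R=1$, the singular values in part 3 are within a constant factor. The squared size of the change exceeds the threshold of Remark 1 by a factor of order $\sqrt d$, yet its direction cannot be determined. For $R=\lceil\log d\rceil$, this factor has order $d$, and $\kappa_{\rm out}^2\ge c\nu^2d/\log^2d$. So for $m=k$ and $w=d$, Theorem 1 is optimal even under the promise that exactly one side moved.

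## V. Conclusions and Future Work

Under (1), with $2\le d\le N/\log^3N$ and self loops observed, single-direction CPD has squared resolution of order $(\rho N/n)\psi(w)$. The cost of the ambiguity noted in [1] is thus governed by the number $w$ of weak dimensions. Dimensions added by overestimating $d$ count as weak, and they also enlarge the null hypothesis.

Several questions remain. For loop-free graphs, our upper bound matches the lower bound only for $w=d$ and under (13). We have not treated the range $n\rho<1$, the optimal dependence on $\alpha$, or outgoing positions that vary at every step. The constants are not optimized, and we report no numerical experiments.

## Appendix

### A. Tools for the lower bounds

**Lemma 1.** *For each integer $R\ge1$, there are laws $\pi_0,\pi_1$ on $[-1,1]$ whose moments agree up to order $2R+1$, with $\pi_0(\{0\})=1/2$ and $\pi_1(\{0\})=0$. Every nonzero point of their supports has modulus at least $1/(2R)$.*

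*Proof.* The Fejér kernel $\mathcal K(\theta)=\sin^2(R\theta)/(R\sin^2\theta)$ is a nonnegative trigonometric polynomial of degree $2R-2$ and mean $1$. For $a\in\{0,1\}$, give mass $\mathcal K(\theta)/(4R)$ to each of the points
$$\theta=\frac{\pi(l+a/2)}{2R},\qquad 0\le l<4R,$$
and let $\pi_a$ be the image of this measure under $\sin$.

Averaging over $4R$ equally spaced points is exact for trigonometric polynomials of degree below $4R$. Applied to $\mathcal K(\theta)\sin^j\theta$ for $0\le j\le2R+1$, this shows that both measures have mass one and that their moments agree. The points $0$ and $\pi$ occur only for $a=0$, each with mass $1/4$. At all other points, $|\sin\theta|\ge\sin(\pi/(4R))\ge1/(2R)$. ∎

A *piece* with strength $\gamma$ and random parameter $\eta\in[-1,1]$ adds
$$\frac{\gamma\nu}N\,UB_0V^\top\ \text{ to }P,\qquad \frac{\gamma\nu}N\,UB_1V^\top\ \text{ to }Q.$$
Here $U,V\in\{\pm1\}^{N\times2}$ are uniform, and $U,V,\eta$ are independent. Each entry of the $2\times2$ matrices $B_0,B_1$ is $0$, $1$ or $\eta$. We require that any phase affected by the piece has exactly $n$ graphs.

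**Lemma 2.** *Add one piece with $\gamma\le1/80$ to fixed matrices with entries in $[\rho/4,3\rho/4]$. If two laws of $\eta$ have the same moments up to order $J\ge0$, then the resulting laws of the data are within total variation distance $2(40\gamma)^{J+1}$.*

*Proof.* Let $e$ range over all observed Bernoulli variables $A_e$. Let $p_e$ be the mean without the piece, and let $\delta_e$ be the increment due to the piece. Since $\nu\le\rho\sqrt N$, we have $|\delta_e|\le\rho/4$. Also, $v_e=p_e(1-p_e)\ge\rho/16$.

Given the piece, the likelihood ratio relative to the model without it is $\prod_e\big(1+\delta_e(A_e-p_e)/v_e\big)$. Let $\Lambda_0,\Lambda_1$ be its averages under the two laws of the piece. Write $\delta^I=\prod_{e\in I}\delta_e$. Orthogonality gives
$$\|\Lambda_0-\Lambda_1\|_{L^2}^2\le\sum_I(16/\rho)^{|I|}\big(\mathbb E_0\delta^I-\mathbb E_1\delta^I\big)^2.$$
The terms with $|I|\le J$ vanish, because $\delta^I$ is a polynomial in $\eta$ of degree at most $|I|$.

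Under either law, let $\delta'$ be an independent copy of $\delta$. Then
$$\sum_{|I|=j}(\mathbb E\delta^I)^2\le\frac1{j!}\sum_{e_1,\dots,e_j}(\mathbb E\,\delta_{e_1}\cdots\delta_{e_j})^2=\frac{\mathbb E\langle\delta,\delta'\rangle^j}{j!}.$$
We have $n\gamma^2\nu^2/N^2=\gamma^2\rho/N$. So $|\langle\delta,\delta'\rangle|$ is at most $\gamma^2\rho/N$ times a sum of $32$ terms $|\langle u,u'\rangle\langle v,v'\rangle|$, each formed from four independent sign vectors. By Khintchine's inequality, each term has $L^j$ norm at most $jN$.

The sets of size $j$ therefore contribute at most $4(512\gamma^2j)^j/j!\le4(40\gamma)^{2j}$. Sum over $j>J$, and bound the total variation distance by $\frac12\|\Lambda_0-\Lambda_1\|_{L^2}$. ∎

All priors below have the form
$$P=\mathsf U\Gamma_0\mathsf V^\top,\qquad Q=\mathsf U\Gamma_1\mathsf V^\top.$$
The matrices $\mathsf U,\mathsf V$ have at most $2d$ columns. The first column is $\mathbf 1$, and the others are independent uniform sign vectors. Each $\Gamma_a$ has at most one nonzero entry per row and column. Its $(1,1)$ entry is $\rho/2$, and its other entries have modulus at most $4\nu\sqrt{\log(ed)}/N$. We use three facts about such priors.

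**(F1) Valid probabilities.** Given the $\Gamma_a$, each entry of $P$ or $Q$ is $\rho/2$ plus a weighted sum of independent signs. The squared weights sum to at most $32d\nu^2\log(ed)/N^2\le32\rho^2/\log^2N$. By Hoeffding's inequality, all entries lie in $[\rho/4,3\rho/4]$ with probability at least $1-N^{-2}$. The same holds with any one piece removed. On the exceptional event, we define the data by clipping the entries to $[0,1]$.

**(F2) Singular values.** An $N\times r$ matrix of independent signs has all singular values within $C(\sqrt r+x)$ of $\sqrt N$, with probability at least $1-2e^{-x^2}$ [12, Thm. 4.6.1]. Multiplying the rows of $\mathsf U$ or $\mathsf V$ by independent signs produces such a matrix. So with probability $1-o(1)$, their singular values lie in $[\sqrt N/2,2\sqrt N]$. On this event, the singular values of $P$, $Q$, $S$ and $[P\ Q]$ lie between $N/4$ and $4N$ times those of the corresponding matrices formed from $\Gamma_0,\Gamma_1$.

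**(F3) Many pieces.** Suppose two priors differ only in the laws of $\eta$ in $q'\le N$ independent pieces, with moments agreeing up to order $J$. Switch these laws one at a time. At each step, condition on everything except the current piece, and apply (F1) and Lemma 2. The two laws of the data are then within total variation distance
$$2q'(40\gamma)^{J+1}+1/N. \tag{14}$$
If the pieces do not affect $P$, the same bound holds when $P$ is revealed.

Finally, suppose each prior satisfies its hypothesis outside an event of probability $\epsilon$. Then the two worst-case errors of any test sum to at least $1-2\epsilon$ minus (14).

### B. Proof of Theorem 2

The hypotheses and condition (2) are symmetric in $P$ and $Q$, so we may assume $k=n$. With independent sign vectors $a_l,b_l,u_l,v_l$, set
$$P=\frac\rho2\mathbf 1\mathbf 1^\top+\frac{4\nu\sqrt{\log(ed)}}N\sum_{l=1}^{r-1}a_lb_l^\top,\qquad Q=\frac\rho2\mathbf 1\mathbf 1^\top+\frac{\gamma\nu}N\sum_{l=1}^q\eta_lu_lv_l^\top.$$
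Each term of the last sum is a piece with $B_0=0$ and $B_1=\operatorname{diag}(\eta,0)$.

We have $\rho N/8\ge\nu\sqrt N/8\ge\nu\sqrt{\log(ed)}$. On the event in (F2), the $r$ largest singular values of $S$ are thus at least $\nu\sqrt{\log(ed)}$. So (2) holds whenever $r\ge d-w$.

*Large $w$.* Let $w\ge w_0$, a sufficiently large absolute constant. Take
$$q=4\lfloor w/8\rfloor,\qquad r=d-3q/4,\qquad \gamma=1/80,\qquad R=\lceil\log q\rceil.$$
Then $r\ge d-w$, and both $P$ and $Q$ have rank at most $d$.

Under the null prior, draw the $\eta_l$ independently from $\pi_0$. With probability at least $1-e^{-q/8}$, at most $3q/4$ of them are nonzero. In that case $\operatorname{rank}S\le r+3q/4=d$.

Under the alternative prior, draw them from $\pi_1$. By (F2) and Lemma 1, $S$ has $r+q=d+q/4$ singular values of size at least $\gamma\nu/(8R)$. Hence
$$\kappa_{\rm in}^2\ge\frac q4\Big(\frac{\gamma\nu}{8R}\Big)^2\ge c\,\nu^2\psi(w).$$

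With $J=2R+1$, the bound (14) is at most $q4^{-R}+1/N\le q^{-1/3}+1/N$. For large $w_0$ and $N$, the errors sum to at least $3/4$.

*Small $w$.* For $w<w_0$, take $r=d$, $q=1$ and $\gamma=1/800$. Let $\eta_1=0$ under the null and $\eta_1=1$ under the alternative. Then $\operatorname{rank}Q\le2\le d$. The null has $\operatorname{rank}S\le d$. By (F2), the alternative has $\kappa_{\rm in}^2\ge\gamma^2\nu^2/16\ge c\nu^2\psi(w)$. With $J=0$, the bound (14) is $1/10+1/N$, so the errors again sum to at least $3/4$. ∎

### C. Proof of Theorem 3

Let $q=\lfloor3(d-1)/11\rfloor$ and $\gamma=d^{-1/(2R+2)}/400$. For large $d$,
$$1+4q-q/3\le d\le1+4q-q/4. \tag{15}$$

Start from $P=Q=\frac\rho2\mathbf 1\mathbf 1^\top$ and add $2q$ independent pieces, all with $B_0=\operatorname{diag}(1,\eta)$. There are $q$ pieces of each of the types
$$B_1^{\rm out}=\begin{bmatrix}0&\eta\\1&0\end{bmatrix},\qquad B_1^{\rm in}=\begin{bmatrix}0&1\\\eta&0\end{bmatrix}.$$
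The first type is the exchange in Example 1, and the second is its transpose.

Draw $\eta\sim\pi_0$ for the first type and $\eta\sim\pi_1$ for the second. The law of $(P^\top,Q^\top)$ is obtained by interchanging $\pi_0$ and $\pi_1$. By (14), the two laws of the data are within total variation distance
$$4q(40\gamma)^{2R+2}+1/N\le10^{-3}+1/N.$$

Let $q_0$ be the number of zero parameters. Let $\mathcal F$ consist of the pairs that arise when the events in (F1) and (F2) hold and $q_0\ge q/3$. This has probability at least $1-e^{-q/18}-o(1)$, so the error bound follows for large $d$. It remains to verify the three properties.

*Part 1.* In a piece with $\eta\ne0$, both $B_0$ and $B_1$ are invertible. A piece with $\eta=0$ is of the first type, and both its matrices have row space spanned by $(1,0)$. Thus $\Gamma_0$ and $\Gamma_1$ have the same row space. Since $\mathsf U$ has full column rank, so do $P$ and $Q$. Their common rank is $1+4q-q_0$, which is at most $d$ by (15).

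*Part 2.* The matrix $\Gamma_0$ has $q_0$ zero rows. In each of these positions, the row of $\Gamma_1\mathsf V^\top$ is $\gamma\nu/N$ times a sign vector. For every $W$, it follows that
$$\|Q-PW\|_F^2\ge\frac N4\|\Gamma_1\mathsf V^\top-\Gamma_0\mathsf V^\top W\|_F^2\ge\frac{q_0\gamma^2\nu^2}4\ge c\,\mathcal E.$$
In the other direction,
$$\|Q-P\|_F^2\le16N^2\|\Gamma_1-\Gamma_0\|_F^2\le128q\gamma^2\nu^2\le C\mathcal E.$$

Next, $B_0B_0^\top+B_1B_1^\top$ equals $(1+\eta^2)I$ for a piece of the first type. For the second type it equals $2\operatorname{diag}(1,\eta^2)$, with $|\eta|\ge1/(2R)$. By (F2), the matrix $[P\ Q]$ has $1+4q$ singular values of size at least $\gamma\nu/(8R)$. By (15), at least $q/4$ of them have index above $d$. Therefore $\kappa_{\rm out}^2\ge c\,\mathcal E/R^2$.

*Part 3.* Apart from $\rho/2$, the nonzero singular values of $\Gamma_0$ and $\Gamma_1$ lie in $[\gamma\nu/(2RN),\gamma\nu/N]$. By (F2), the corresponding singular values of $P$ and $Q$ lie in $[\gamma\nu/(8R),4\gamma\nu]$. ∎
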